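\documentclass{article}

\usepackage{latexsym}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof.]{\noindent\textbf{#1} }{\hfill$\Box$\medskip}

\newcommand{\herbrand}{\mathcal{H}}
\newcommand{\assm}{\mathit{assm}}
\newcommand{\conc}{\mathit{conc}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Args}{\mathit{Args}}
\newcommand{\WFM}{\mathit{WFM}}
\newcommand{\naf}{\mathit{not}~}

\title{A Short Proof of the Equivalence of\\
Well-Founded Argumentation Semantics and WFSX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  This paper gives a short proof of a theorem of Schweimeier and
  Schroeder: if the opponent may undercut, and the proponent may
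  undercut or rebut, then the least fixpoint argumentation semantics of
  an extended logic program is its paraconsistent well-founded model.
  The program may be infinite and contradictory. We show that the
  operators defining the two semantics are the same two maps, composed
  in opposite orders. Their least fixpoints can then be compared
  directly, without transfinite induction.
\end{abstract}

\section{Introduction}

An extended logic program has both default and explicit negation, and
there are two established ways of saying what follows from it. One works
with sets of literals: the well-founded semantics with explicit
negation, WFSX~\cite{PA92,ADP95}, is obtained from the least fixpoint of
an operator $\Gamma\Gamma_s$. The other works with sets of
arguments~\cite{Dun93,PS97}. An argument can be {\em undercut} at an
assumption or {\em rebutted} at a conclusion, and the justified
arguments form the least fixpoint of an operator $F$ which collects the
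arguments that can be defended.

Schweimeier and Schroeder~\cite{SS02} proved that the two approaches
agree when the opponent is restricted to undercuts and the proponent may
answer with either kind of attack; see also the journal
version~\cite{SS05}. Their theorem covers true and false literals, and
it includes contradictory programs. The proof in~\cite{SS02} first
relates arguments to $\Gamma$ and $\Gamma_s$ in a four-part proposition,
established by four inductions. It then matches the iterations of $F$
and $\Gamma\Gamma_s$ by transfinite induction, with a chain of nine
equivalences at the successor step, and treats the false literals by a
second such chain.

For normal programs, which have no rebuts, the correspondence goes back
to Dung~\cite{Dun95}. Later work extends it to all partial stable
models~\cite{WCG09,CSAD15,ACS24}, by translating back and forth between
labellings of arguments and three-valued interpretations. That setting
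has a single notion of attack, and no literal is both true and false.

The contribution of this paper is a simpler proof of the full theorem
of~\cite{SS02}. Let $c$ send a set of arguments to its conclusions. We
exhibit a map $G$ in the other direction such that
\[
  F = G\,c \qquad\mbox{and}\qquad \Gamma\Gamma_s = c\,G .
\]
The result for true literals then takes one line of inclusions, and the
result for false literals one substitution. The proof uses no ordinals
and no labellings, and its only induction runs along a single finite
argument.

The ingredients are known. Dung~\cite{Dun95} observed that, for a single
notion of attack, $F$ is the square of the map sending a set to the
arguments it does not attack. The association of $\Gamma$ with undercuts
and of $\Gamma_s$ with attacks is from~\cite{SS02}. The comparison of
the least fixpoints of $Gc$ and $cG$ is the {\em rolling rule} of
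fixpoint calculus~\cite{Bac02}, and is an algebraic form of the
back-and-forth translations mentioned above. What we add is the
factorisation that brings the theorem under this rule. Everything is
proved below, except for Tarski's theorem that a monotone operator on a
power set has a least fixpoint~\cite{Tar55}. We need it only so that the
two semantics are defined.

Sections~\ref{sec:elp} and~\ref{sec:wfsx} contain the definitions of the
two semantics, and Section~\ref{sec:equiv} contains the proof.

\section{Extended Logic Programming and Argumentation}
\label{sec:elp}

The notions in this section are those of~\cite{SS02}.

\subsection{Arguments}

\begin{definition}
  Atoms $p$ and their explicit negations $\neg p$ are called {\em
  objective literals}, with the convention $\neg\neg L = L$. If $L$ is
  objective, $\naf L$ is a {\em default literal}. A {\em rule} $r$ is an
  expression
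  \[
    L_0 \gets L_1,\dots,L_m,\naf L_{m+1},\dots,\naf L_{m+n}
    \qquad (m,n \ge 0)
  \]
  with all $L_i$ objective. We write $\head(r)$ for $L_0$ and $\body(r)$
  for the set of literals to the right of the arrow. An {\em extended
  logic program} is any set of rules, finite or infinite.
\end{definition}

Fix such a program $P$, and let $\herbrand$ be its Herbrand base, the
set of its objective literals.

\begin{definition}
  An {\em argument} is a finite sequence $A$ of rules of $P$ in which
  each objective literal in the body of a rule is the head of a later
  rule. The heads of its rules form the set $\conc(A)$ of {\em
  conclusions}, and the default literals in its rules form the set
  $\assm(A)$ of {\em assumptions}. A subsequence of $A$ that is itself
  an argument is a {\em subargument}.

  We call $A$ {\em minimal for $L$} if $L$ is a conclusion of $A$ but of
  no proper subargument. The set of arguments that are minimal for some
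  literal is $\Args$. By an {\em argument for $L$} we mean a member of
  $\Args$ with $L$ among its conclusions.
\end{definition}

\subsection{Notions of Attack}

\begin{definition}
  For $A,B \in \Args$, we say that $B$ {\em undercuts} $A$ if
  $\naf L \in \assm(A)$ for some $L \in \conc(B)$, and that $B$ {\em
  rebuts} $A$ if $\neg L \in \conc(A)$ for some $L \in \conc(B)$. In
  either case $B$ {\em attacks} $A$.
\end{definition}

\subsection{Acceptability and Justified Arguments}

\begin{definition}
  For $S \subseteq \Args$, let $F(S)$ be the set of all $A \in \Args$
  such that every $B \in \Args$ which undercuts $A$ is attacked by a
  member of $S$. The operator $F$ is monotone; let $J$ be its least
  fixpoint. The members of $J$ are {\em justified}, and the arguments
  attacked by a member of $J$ are {\em overruled}.
\end{definition}

In the notation of~\cite{SS02}, $F$ is $F_{u/a}$ and $J$ is $J_{u/a}$.
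An argument may be both justified and overruled.

\section{Well-founded semantics}
\label{sec:wfsx}

Like~\cite{SS02}, we take the definition of WFSX from~\cite{ADP95}. Call
a set of objective literals {\em closed} under $Q \subseteq P$ if it
contains the head of a rule of $Q$ whenever it contains all objective
literals in the body. Let $M(Q)$ be the least such set. Thus $M(Q)$ is
the least model of $Q$ after default literals have been erased, with $p$
and $\neg p$ regarded as unrelated atoms.

\begin{definition}
  For any $I \subseteq \herbrand$, put $\Gamma I = M(R(I))$ and
  $\Gamma_s I = M(R_s(I))$, where
  \begin{align*}
    R(I)   &= \{\, r \in P \mid \naf L \notin \body(r)
                 \mbox{ for all } L \in I \,\}, \\
    R_s(I) &= \{\, r \in R(I) \mid \neg\head(r) \notin I \,\}.
  \end{align*}
\end{definition}

So $\Gamma$ is the Gelfond--Lifschitz operator of $P$, and $\Gamma_s$ is
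that of the {\em semi-normal} program, in which each rule $r$ has the
extra body literal $\naf \neg\head(r)$. Both operators reverse
inclusions, so $\Gamma\Gamma_s$ is monotone.

\begin{definition}
  Let $T$ be the least fixpoint of $\Gamma\Gamma_s$. The {\em
  paraconsistent well-founded model} of $P$ is
  \[
    \WFM_p(P) = T \cup \{\, \naf L \mid L \in \herbrand - \Gamma_s T \,\}.
  \]
  If it contains no pair $L$, $\naf L$, then $P$ is {\em
  non-contradictory}, and the model is also written $\WFM(P)$.
\end{definition}

\section{Equivalence of argumentation semantics and WFSX}
\label{sec:equiv}

The model is to be compared with the following set of literals.

\begin{definition}
  The set $\mathcal{A}(P)$ consists of the literals $L \in \herbrand$
  for which some argument is justified, and the literals $\naf L$, with
  $L \in \herbrand$, such that every argument for $L$ is overruled.
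\end{definition}

We use one map from sets $S \subseteq \Args$ to sets
$I \subseteq \herbrand$, and two maps back:
\begin{align*}
  c(S) &= \textstyle\bigcup_{A \in S} \conc(A), \\
  U(I) &= \{\, A \in \Args \mid \naf L \notin \assm(A)
             \mbox{ for all } L \in I \,\}, \\
  V(I) &= \{\, A \in U(I) \mid \neg L \notin \conc(A)
             \mbox{ for all } L \in I \,\}.
\end{align*}
Juxtaposition denotes composition. Our only proposition is an instance
of the familiar fact that a least model consists of what can be derived.
It takes the place of the four-part proposition in~\cite{SS02}.

\begin{proposition}
  \label{prop:gamma}
  $\Gamma = cU$ and $\Gamma_s = cV$.
\end{proposition}

\begin{proof}
  For $Q \subseteq P$, let $\Args_Q$ consist of the members of $\Args$
  that use only rules of $Q$. Since $U(I) = \Args_{R(I)}$ and
  $V(I) = \Args_{R_s(I)}$, it suffices to show $c(\Args_Q) = M(Q)$.

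  Read an argument in $\Args_Q$ from right to left. The objective body
  literals of each rule are heads of rules already read, so by induction
  every head lies in $M(Q)$. Hence $c(\Args_Q) \subseteq M(Q)$.

  For the converse, we check that $c(\Args_Q)$ is closed under $Q$.
  Suppose the objective body literals of $r \in Q$ are conclusions of
  $A_1,\dots,A_m \in \Args_Q$, where $m \ge 0$. The concatenation
  $[r]A_1 \cdots A_m$ is an argument with conclusion $\head(r)$. A
  shortest subargument with this conclusion is minimal for it, and so
  belongs to $\Args_Q$.
\end{proof}

\begin{theorem}[Schweimeier and Schroeder]
  \label{thm:main}
  Every extended logic program $P$ satisfies
  $\WFM_p(P) = \mathcal{A}(P)$.
\end{theorem}

\begin{proof}
  By the definition of undercut and attack, $Uc(S)$ is the set of
  arguments that no member of $S$ undercuts, and $Vc(S)$ is the set of
  arguments that no member of $S$ attacks. An argument belongs to $F(S)$
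  exactly when no member of $Vc(S)$ undercuts it. Hence $F = UcVc$,
  while $\Gamma\Gamma_s = cUcV$ by Proposition~\ref{prop:gamma}. With
  $G = UcV$, this reads
  \[
    F = Gc, \qquad \Gamma\Gamma_s = cG .
  \]

  {\em Objective literals.} Applying $c$ to $Gc(J) = J$ shows that
  $c(J)$ is a fixpoint of $cG$. Applying $G$ to $cG(T) = T$ shows that
  $G(T)$ is a fixpoint of $Gc$. As $T$ and $J$ are the least fixpoints,
  $T \subseteq c(J)$ and $J \subseteq G(T)$. Therefore
  \[
    T \subseteq c(J) \subseteq cG(T) = T .
  \]
  So $T = c(J)$, the set of conclusions of justified arguments.

  {\em Default literals.} Now $\Gamma_s T = cV(T) = c(Vc(J))$, and
  $Vc(J)$ is the set of arguments that are not overruled. So
  $L \notin \Gamma_s T$ iff every argument for $L$ is overruled.
\end{proof}

In particular, $\WFM(P) = \mathcal{A}(P)$ when $P$ is non-contradictory.
The proof also lets us read off the justified arguments from the model.

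\begin{corollary}
  \label{cor:justified}
  An argument $A \in \Args$ is justified iff
  $\assm(A) \subseteq \WFM_p(P)$.
\end{corollary}

\begin{proof}
  $J = Gc(J) = G(T) = U(\Gamma_s T)$.
\end{proof}

\begin{remark}
  The theorem does not depend on how minimality is treated. If $\Args$
  is taken to contain all arguments, the proofs stand, and the passage
  to a shortest subargument is unnecessary. If instead ``argument for
  $L$'' is read as ``argument minimal for $L$'', then $\mathcal{A}(P)$
  is unchanged. Indeed, every argument with conclusion $L$ has a
  subargument minimal for $L$, and this subargument inherits both being
  justified (membership in $U(\Gamma_s T)$) and not being overruled
  (membership in $V(T)$).
\end{remark}

\begin{remark}
  A remark in~\cite{SS02} states analogous results for the other three
  ways of assigning undercuts ($u$) or attacks ($a$) to the opponent and
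  the proponent. Taking $G = UcU$, $VcU$ or $VcV$ in our proof shows
  that the least fixpoints of $\Gamma\Gamma$, $\Gamma_s\Gamma$ and
  $\Gamma_s\Gamma_s$ are $c(J_{u/u})$, $c(J_{a/u})$ and $c(J_{a/a})$,
  respectively.
\end{remark}

\section{Conclusion and Further Work}

The $u/a$ argumentation semantics and paraconsistent WFSX arise from one
cycle of maps, $c$ and $G$, entered at the arguments in one case and at
the literals in the other. This yields their equivalence for all
extended logic programs, with no separate treatment of infinite or
contradictory ones.

The factorisation relies on the fact that undercuts and rebuts depend on
the attacker only through its conclusions. Defeat and the strong attacks
of~\cite{SS02} also depend on its assumptions, and attacks with
priorities~\cite{PS97} depend on its rules. We leave open whether a map
recording more than $c$ does gives equally short characterisations of
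the semantics based on these notions.

\end{document}
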